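# Randomly Weighted Bonferroni Is Near-Optimal for Top-k Mining of a Planted Significant Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract** Significant pattern mining relies on permutation testing because a union bound is thought to waste power when patterns overlap. We show that, when the labels are driven by one planted pattern and only the top $k$ patterns are wanted, this waste can be reduced on every dataset to a constant factor in the significance level. Our algorithm, TopKRB, compares each Fisher p-value with its own randomly drawn threshold. It strongly controls the family-wise error rate, conditionally on the transactions and averaging over its own draws. Given any prior on the planted pattern and its odds ratio, its average power at level $\alpha$ is at most $\alpha_0/(e\alpha)$ below that of *every* level-$\alpha_0$ test of the global null. Related bounds hold for locating the pattern. A label-free preprocessing step, polynomial in the number of candidates, makes these guarantees minimax. In this model, naming a truly associated pattern therefore needs no stronger signal than detecting that one exists. We also construct an itemset language on which Westfall-Young testing has asymptotically trivial power for log odds ratios up to about $n^{-1/4}$, while TopKRB succeeds from about $n^{-3/8}$.

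**Keywords** Significant pattern mining; family-wise error rate; minimax optimality; top-k patterns.

## 1 Introduction

In significant pattern mining we are given transactions with binary labels and look for patterns whose occurrence is associated with the label (Hämäläinen and Webb, 2019). The usual requirement is a bound on the *family-wise error rate* (FWER), the probability of reporting any false discovery. The difficulty is that patterns are both numerous and heavily overlapping.

Successive methods have accounted for more of this structure. LAMP (Terada et al., 2013), following Tarone (1990), removes from the Bonferroni count the patterns that cannot be significant. Llinares-López et al. (2015) use the Westfall-Young (WY) procedure (Westfall and Young, 1993), which learns the joint law of the p-values by permuting labels. Pellegrina and Vandin (2020) observed that users often want only a few patterns. Their algorithm TopKWY finds the $k$ most significant patterns that pass the WY threshold.

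Each method is justified by comparison with its predecessor, which leaves the basic question open. *How much power is attainable on a given dataset, and is it necessary to learn the dependence among patterns to attain it?* The closest optimality theorem, by Meinshausen et al. (2011), is asymptotic, assumes block independence and sparsity, and compares WY only with procedures that use one common threshold.

Pellegrina and Vandin introduced the top-$k$ formulation to limit output size and running time. We show that it also changes the statistical problem. If only a few patterns are to be reported, a large group of similar patterns can be represented by a few members chosen at random. With the right random choice the union bound loses almost nothing, whatever the overlaps are.

### 1.1 Our Contribution

We measure power in the *planted pattern model*, in which one unknown pattern multiplies the odds of label 1. The transactions and the finite pattern language are arbitrary.

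- We give TopKRB, a Bonferroni procedure with random weights. It needs one pass over the candidates and no permutations. It strongly controls the FWER without subset pivotality (Theorem 1).
- For any prior supplied as input, we compare TopKRB in finite samples with *all* procedures, including those valid only under the global null (Theorem 2). For example, its average power at level $0.05$ is at most $0.037$ below that of any method at level $0.005$. We also bound how close its output is to the planted pattern.
- We compute weights that give these guarantees for the worst planted pattern (Theorem 3). Consistent discovery with strong FWER control is then possible exactly when consistent detection is (Corollary 1). For discovery, fixed thresholds suffice at the cost of a logarithmic factor in the level (Theorem 4).
- We show that WY can require a polynomially larger effect than TopKRB, even when all patterns in the language are equivalent under symmetries of the dataset (Theorem 5).
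- With a known baseline rate, the guarantees extend to any number of risk-increasing patterns (Corollary 2). For Gaussian statistics with arbitrary unknown correlation, the loss in average power at *equal* levels vanishes as $\alpha\to0$ (Theorem 6).

We do not claim optimality against arbitrary label distributions, or that TopKRB reports as many patterns as WY. The work is theoretical and contains no experiments.

### 1.2 Additional Related Work

Optimal FWER procedures are known within classes of monotone rules (Lehmann et al., 2005) and, through linear programming, for a few hypotheses (Rosset et al., 2022). Bonferroni weights have been optimized for the expected number of rejections (Spjøtvoll, 1972; Roeder and Wasserman, 2009) and assigned by pattern length (Webb, 2008). Pellegrina and Vandin (2024) reduce the number of resampled datasets needed to bound the largest null deviation.

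Detecting a planted set is the subject of combinatorial testing (Addario-Berry et al., 2010; Choi et al., 2026). The Bayes-optimal test there averages likelihood ratios over all sets and certifies none of them. The scan test does name a set, but is rate-optimal only for some classes. For geometric classes, scanning a sparse approximating subfamily is known to be asymptotically optimal (Arias-Castro et al., 2011; Walther and Perry, 2022). Our random thresholds play this role for every set system.

Our ingredients are known. Dividing an e-value, that is, a nonnegative statistic of null mean at most one, by independent noise is the randomized Markov inequality of Ramdas and Manole (2023). Xu and Ramdas (2023) use it in multiple testing, and Hartog and Lei (2025) study FWER control with e-values. Ranking by exponential clocks is a standard form of weighted sampling (Efraimidis and Spirakis, 2006). Its use to draw from a posterior is the Poisson functional representation of Li and El Gamal (2018), and our Lemma 2 is in the spirit of the Poisson matching lemma of Li and Anantharam (2021). To our knowledge, the near-optimality of the resulting union bound among all procedures is new.

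## 2 Background and Problem Definition

### 2.1 Significant Pattern Mining

Fix transactions $t_1,\dots,t_n$ and a finite language of patterns, such as the closed itemsets. The *cover* of a pattern $S$ is the set of transactions containing it. Its size is the support $x_S$, and we assume $0<x_S<n$. The label vector $y\in\{0,1\}^n$ has $n_1$ ones, of which $a_S=a_S(y)$ fall in the cover of $S$. Unless stated otherwise, probabilities are conditional on the transactions and on $n_1$.

The *global null* $P_0$ is the uniform law on label vectors with $n_1$ ones. Under $P_0$ the count $a_S$ is hypergeometric with mean $x_Sn_1/n$. The one-sided Fisher p-value is
$$p_S(y)=P_0\big(a_S\ge a_S(y)\big).$$
We treat enrichment in class 1. Depletion is enrichment of the complementary cover, which may be added to the language.

### 2.2 Multiple Hypothesis Testing

A law $Q$ of $y$ is an *independent-label model* if $Q(y)\propto\prod_i w_i^{y_i}$ for some $w_1,\dots,w_n>0$. This is the law, given $n_1$, of independent labels whose probabilities depend on the transactions in an arbitrary way.

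A pattern $S$ is *null* under a law $Q$ if at least one of the following holds:

- **(N1)** Under $Q$, the count $a_S$ is stochastically no larger than under $P_0$.
- **(N2)** $Q$ is an independent-label model and $E_Q a_S\le x_Sn_1/n$.

Condition (N1) includes the usual null of Fisher's test. Condition (N2) covers patterns that are not enriched on average while other patterns have effects.

A *procedure* maps $y$ to a set of patterns and may be randomized. Its probabilities include its own random choices. It has *strong FWER* at most $\alpha$ if, for every $Q$, it reports a null pattern with probability at most $\alpha$. It has *weak FWER* at most $\alpha$ if its output is nonempty with probability at most $\alpha$ under $P_0$.

The WY procedure chooses a common threshold $\delta$ with $P_0(\min_S p_S\le\delta)\le\alpha$, in practice by simulation. This gives weak control. Strong control follows under further conditions such as subset pivotality.

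### 2.3 Problem Definition

A *candidate* is a pair $c=(S_c,\gamma_c)$ of a pattern and a log odds ratio $\gamma_c>0$. Planting $c$ gives the label law
$$P_c(y)=P_0(y)L_c(y),\qquad L_c(y)=\frac{\exp(\gamma_c a_{S_c}(y))}{E_0\exp(\gamma_c a_{S_c})}.\tag{1}$$
This is the logistic model with one pattern, conditioned on $n_1$. The unknown intercept cancels, and $P_c$ is an independent-label model.

Let $\mathcal C$ be a set of $N$ candidates. A pattern may appear with several effect sizes. Changing $\gamma_c$ by $h$ changes $P_c$ by at most $n|h|$ in total variation, so a grid can represent a bounded interval of effects.

For a procedure $\mathcal A$ with output $O$, we use three measures of quality:
$$
\begin{aligned}
\mathrm{Disc}_c(\mathcal A)&=P_c(O\neq\varnothing),\\
\mathrm{Loc}^r_c(\mathcal A)&=P_c\big(d(S_c,S)\le r\text{ for some }S\in O\big),\\
\mathrm{Sim}_c(\mathcal A)&=E_c\max_{S\in O}\kappa(S_c,S).
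\end{aligned}
$$
An empty maximum is $0$. Here $d$ is any pseudometric on patterns. The similarity $\kappa$ is any function of the form $\kappa(S,S')=\langle v_S,v_{S'}\rangle\ge0$ with unit vectors $v_S$.

One example is the Jaccard similarity of covers, with $d=1-\kappa$. It has the required form because it is the probability that two covers have the same first element in a random order (Broder, 1997). For this $d$, the measure $\mathrm{Loc}^0$ asks for the planted cover itself.

For a distribution $\pi$ on $\mathcal C$, the subscript $\pi$ denotes the average over $c\sim\pi$. We seek one procedure with strong FWER control whose quality is close to that of every procedure with weak FWER control.

## 3 TopKRB Algorithm

### 3.1 Main Strategy

**Algorithm 1: TopKRB**

*Input:* labeled dataset, candidates $\mathcal C$, distribution $\pi$ on $\mathcal C$ chosen independently of $y$, level $\alpha>0$, and $k\in\{1,2,\dots,\infty\}$.

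1. For each $c$ with $\pi_c>0$, draw an independent exponential variable $\xi_c$ of mean 1.
2. Compute the score $T_c=\xi_c/(\pi_cL_c(y))$.
3. Discard all candidates with $T_c>\alpha$.
4. Output the patterns of the $k$ remaining candidates with the smallest scores, or of all of them if fewer remain.

This is a weighted Bonferroni procedure on Fisher p-values. Since $L_c$ is strictly increasing in $a_{S_c}$,
$$T_c\le\alpha\iff p_{S_c}\le\delta_c,\qquad \delta_c:=P_0\big(L_c\ge\xi_c/(\alpha\pi_c)\,\big|\,\xi_c\big).\tag{2}$$
The thresholds do not depend on $y$, and
$$E\sum_c\delta_c=\sum_cE_0\big[1-e^{-\alpha\pi_cL_c}\big]\le\alpha.\tag{3}$$

To see why the randomness helps, put
$$L(y)=\sum_c\pi_cL_c(y).$$
This is the statistic of the most powerful test of $P_0$ against the mixture $\sum_c\pi_cP_c$. Given $y$, the smallest score is exponential with rate $L(y)$. Thus TopKRB reports something with probability exactly $1-e^{-\alpha L(y)}$. Each threshold comparison uses one contingency table, yet together they perform a smoothed version of the optimal global test.

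### 3.2 Analysis

**Lemma 1** *If $S_c$ is null under $Q$, then $E_QL_c\le1$.*

*Proof* Write $S=S_c$ and $\gamma=\gamma_c$. Under (N1) the claim holds because $e^{\gamma a}$ is increasing in $a$.

Under (N2) we use the standard passage from relative log-concavity to convex order (Whitt, 1985). Let $q$ and $h$ be the mass functions of $a_S$ under $Q$ and $P_0$. They have the same support, which is an interval of integers. Let $e_j$ be the $j$-th elementary symmetric polynomial, and let $w'$ and $w''$ be the weights inside and outside the cover of $S$. Then
$$\frac{q(a)}{h(a)}\ \propto\ \frac{e_a(w')}{\binom{x_S}{a}}\cdot\frac{e_{n_1-a}(w'')}{\binom{n-x_S}{n_1-a}}.$$
Newton's inequalities say that both factors are log-concave in $a$. Hence $I=\{a:q(a)>h(a)\}$ is an interval of integers. If $I$ is empty, then $q=h$ and we are done.

Otherwise let $f$ be the affine function that agrees with $e^{\gamma a}$ at $\min I-\frac12$ and $\max I+\frac12$. Its slope is positive. By convexity, $e^{\gamma a}-f(a)$ is nonpositive on $I$ and nonnegative at all other integers. Therefore
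$$\sum_a\big(q(a)-h(a)\big)e^{\gamma a}\le\sum_a\big(q(a)-h(a)\big)f(a)\le0,$$
where the last step uses $E_Qa_S\le E_0a_S$. □

**Theorem 1 (Correctness of TopKRB)** *For every label law $Q$, the expected number of null patterns reported by TopKRB is at most $\alpha$. In particular, its strong FWER is at most $\alpha$.*

*Proof* If $S_c$ is null, Lemma 1 gives
$$\Pr(T_c\le\alpha)=E_Q\big[1-e^{-\alpha\pi_cL_c}\big]\le\alpha\pi_c.$$
Sum over these candidates. □

Our nulls are conditional on the observed transactions. Suppose instead that the labeled transactions are i.i.d. and that $\mathcal C$ and $\pi$ are fixed before any data are seen. Then the same proof covers the population null that the occurrence of $S$ is independent of the label, because $a_S$ is hypergeometric given $x_S$ and $n_1$.

The comparison with other procedures rests on the next lemma. Informally, if a competitor can narrow the planted candidate down to one of a few cells, then TopKRB usually reports a member of the correct cell.

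**Lemma 2** *Draw $c\sim\pi$ and $y\sim P_c$. Let $\omega$ be auxiliary randomness, with $(c,y)$, $\omega$ and $(\xi_b)_{b\in\mathcal C}$ independent. Suppose that $(y,\omega)$ determines disjoint cells $C_1,\dots,C_m\subseteq\mathcal C$, where $0\le m\le k_0$ and $P_0(m\ge1)\le\alpha_0$. Let $F$ be the event that $c$ lies in a cell. On $F$, let $\hat c$ be the candidate of smallest score in that cell. Then:*

*(a) Given $y$, $\omega$ and the event $c\in C_j$, the candidates $c$ and $\hat c$ are independent and identically distributed.*

*(b) $\Pr(F,\ T_{\hat c}>\alpha)\le k_0\alpha_0/(e\alpha)$.*

*(c) $\Pr(F,\text{ at least }k\text{ scores are smaller than }T_{\hat c})\le k_0/(ek)$.*

*Proof* Condition on $(y,\omega)$. Put $\lambda_b=\pi_bL_b(y)$ and $\Lambda_j=\sum_{b\in C_j}\lambda_b$, and ignore candidates and cells of rate zero. The scores $T_b$ are independent exponentials with rates $\lambda_b$. The planted candidate is independent of them, and by Bayes' rule it equals $b$ with probability $\lambda_b/L(y)$.

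(a) The smallest score in $C_j$ belongs to $b$ with probability $\lambda_b/\Lambda_j$. This is also the probability that $c=b$ given $c\in C_j$.

(b) The smallest score in $C_j$ is exponential with rate $\Lambda_j$. The marginal law of $y$ has density $L$ with respect to $P_0$. Hence
$$\Pr(F,\ T_{\hat c}>\alpha)=E_0\Big[L\sum_{j=1}^m\frac{\Lambda_j}{L}e^{-\alpha\Lambda_j}\Big]\le\frac{E_0m}{e\alpha}\le\frac{k_0\alpha_0}{e\alpha},$$
since $ue^{-\alpha u}\le1/(e\alpha)$ for all $u\ge0$.

(c) Put $u_j=\Lambda_j/L$ and reveal the candidates in order of increasing score. Suppose no member of $C_j$ has appeared yet. By memorylessness, the next candidate belongs to $C_j$ with probability $\Lambda_j$ divided by the total remaining rate, which is at least $u_j$. So $k$ candidates precede all of $C_j$ with probability at most $(1-u_j)^k$. The conditional probability of the event in (c) is therefore at most
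$$\sum_{j=1}^m u_j(1-u_j)^k\le\sum_{j=1}^m u_je^{-ku_j}\le\frac{k_0}{ek}.\qquad\square$$

**Theorem 2 (Near-optimality of TopKRB)** *Fix any transactions, candidates $\mathcal C$ and distribution $\pi$. Let $\mathcal B$ be TopKRB with inputs $\pi,\alpha,k$. Let $\mathcal A$ be any procedure with weak FWER at most $\alpha_0$. Then*
$$\mathrm{Disc}_\pi(\mathcal B)\ge\mathrm{Disc}_\pi(\mathcal A)-\frac{\alpha_0}{e\alpha}.\tag{4}$$
*If $\mathcal A$ outputs at most $k_0$ patterns, put $\eta=\frac{k_0}{e}\big(\frac{\alpha_0}{\alpha}+\frac1k\big)$. Then, for all $r\ge0$,*
$$\mathrm{Loc}^{2r}_\pi(\mathcal B)\ge\mathrm{Loc}^{r}_\pi(\mathcal A)-\eta,\tag{5}$$
$$\mathrm{Sim}_\pi(\mathcal B)\ge\mathrm{Sim}_\pi(\mathcal A)^2-\eta.\tag{6}$$

*Proof* Apply Lemma 2 with $\omega$ the randomness of $\mathcal A$.

For (4), use the single cell $C_1=\mathcal C$ when $\mathcal A$ reports something, and no cell otherwise. Then $\Pr(F)=\mathrm{Disc}_\pi(\mathcal A)$. The output of $\mathcal B$ is nonempty whenever $T_{\hat c}\le\alpha$, so part (b) with $k_0=1$ gives (4).

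For the other claims, let $R_1,\dots,R_m$ be the output of $\mathcal A$. We define one cell for each $R_j$. By parts (b) and (c), the probability that $F$ occurs and $\mathcal B$ fails to report $S_{\hat c}$ is at most $\eta$.

For (5), put $b$ in $C_j$ if $j$ is the first index with $d(S_b,R_j)\le r$. Then $\Pr(F)=\mathrm{Loc}^r_\pi(\mathcal A)$. On $F$, the triangle inequality gives $d(S_c,S_{\hat c})\le2r$.

For (6), put $b$ in $C_j$ if $j$ is the first index maximizing $\kappa(S_b,R_j)$. Condition on $y$, $\omega$ and $c\in C_j$, and let $\bar v$ be the conditional mean of $v_{S_c}$. By part (a), the conditional mean of $\kappa(S_c,S_{\hat c})$ is
$$\|\bar v\|^2\ge\langle\bar v,v_{R_j}\rangle^2.$$
Define $Z=\langle\bar v,v_{R_j}\rangle$ when $c\in C_j$, and $Z=0$ outside $F$. Then $EZ=\mathrm{Sim}_\pi(\mathcal A)$. Since $0\le\kappa\le1$,
$$\mathrm{Sim}_\pi(\mathcal B)\ge E\big[\mathbf 1_F\,\kappa(S_c,S_{\hat c})\big]-\eta\ge EZ^2-\eta\ge(EZ)^2-\eta.\qquad\square$$

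In (4), $\mathcal A$ may be any test of the global null, made to output an arbitrary pattern when it rejects. None of the losses depends on $n$, on $N$ or on the overlaps among patterns.

## 4 Weights for the Worst Planted Pattern

Theorem 2 averages over a prior. We now choose the weights so that the guarantee holds for every candidate. The method is multiplicative weights for a zero-sum game (Freund and Schapire, 1999), used to search for a least favorable prior.

Fix $\alpha$, $k$ and one of the measures $\mathrm{Disc}$, $\mathrm{Loc}^{2r}$, $\mathrm{Sim}$. Each measure is the expectation of a *gain* in $[0,1]$.

**Algorithm 2: choice of weights**

*Input:* transactions, $n_1$, candidates $\mathcal C$, accuracy $\varepsilon\in(0,1)$.

1. Let $\pi^1$ be uniform and let $R=\max\{1,\lceil\ln N/(2\varepsilon^2)\rceil\}$.
2. For $s=1,\dots,R$:
   - For each $c$, simulate $y\sim P_c$, run TopKRB with $\pi^s$ and fresh randomness, and record the gain $g^s_c$.
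   - Set $\pi^{s+1}_c\propto\pi^s_c\exp(-4\varepsilon g^s_c)$.
3. Return $\pi^s$ for a uniformly random $s\in\{1,\dots,R\}$.

Given the covers, this takes $O(N^2nR)$ arithmetic operations if $d$ or $\kappa$ can be evaluated in time $O(n)$. It uses the real labels only through $n_1$, and it needs no knowledge of the competitor.

**Theorem 3 (Minimax guarantee)** *Let $\mathcal B^*$ be Algorithm 2 followed by TopKRB. Its strong FWER is at most $\alpha$. Let $\mathcal A$ and $\eta$ be as in Theorem 2. For every $c\in\mathcal C$, the inequality corresponding to the chosen measure holds:*
$$
\begin{aligned}
\mathrm{Disc}_c(\mathcal B^*)&\ge\min_b\mathrm{Disc}_b(\mathcal A)-\frac{\alpha_0}{e\alpha}-\varepsilon,\\
\mathrm{Loc}^{2r}_c(\mathcal B^*)&\ge\min_b\mathrm{Loc}^r_b(\mathcal A)-\eta-\varepsilon,\\
\mathrm{Sim}_c(\mathcal B^*)&\ge\min_b\mathrm{Sim}_b(\mathcal A)^2-\eta-\varepsilon.
\end{aligned}
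$$

*Proof* The FWER bound follows from Theorem 1 after conditioning on the returned weights.

Exponential weights with learning rate $\theta$, run on any $R$ vectors in $[0,1]^N$, has regret at most $\ln N/\theta+\theta R/8$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). With $\theta=4\varepsilon$, every realization and every $c$ satisfy
$$\sum_{s=1}^R\sum_b\pi^s_bg^s_b\le\sum_{s=1}^Rg^s_c+\frac{\ln N}{4\varepsilon}+\frac{\varepsilon R}{2}\le\sum_{s=1}^Rg^s_c+\varepsilon R.$$
Given the earlier rounds, the mean of $\sum_b\pi^s_bg^s_b$ is the $\pi^s$-average quality of TopKRB run with $\pi^s$. Theorem 2 bounds it below in terms of the $\pi^s$-average quality of $\mathcal A$, which is at least its minimum over candidates. The mean of $R^{-1}\sum_sg^s_c$ is the quality of $\mathcal B^*$ at $c$. Take expectations and divide by $R$. □

**Corollary 1 (Discovery and detection have the same threshold)** *For any sequence of datasets and candidate sets, the following are equivalent.*

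*(a) There are tests of $P_0$ whose level tends to $0$ and whose power under $P_c$ tends to $1$ uniformly in $c$.*

*(b) For suitable $\alpha,\varepsilon\to0$ and $k=1$, the procedure $\mathcal B^*$ reports a non-null pattern with probability tending to $1$ under $P_c$, uniformly in $c$.*

*Proof* Given (a) with levels at most $\alpha_0>0$ tending to $0$, take $\alpha=\varepsilon=\sqrt{\alpha_0}$ and the measure $\mathrm{Disc}$. By Theorem 3 the output is nonempty with probability tending to 1, and it contains a null pattern with probability at most $\alpha$. Conversely, rejecting $P_0$ when the output is nonempty gives (a). □

A user may prefer thresholds that are fixed rather than random. For discovery, this costs a logarithmic factor in the level.

**Theorem 4 (Fixed thresholds)** *Suppose some procedure with weak FWER at most $\alpha_0>0$ has $\mathrm{Disc}_c\ge1-\beta$ for all $c\in\mathcal C$. For every $\varepsilon\in(0,1)$ there are numbers $\delta_S\ge0$, not depending on $y$, such that*
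$$\sum_S\delta_S\le\frac{2\alpha_0}{e\varepsilon}\Big\lceil\frac{\ln(2N)}{\varepsilon}\Big\rceil$$
*and $P_c(p_S\le\delta_S\text{ for some }S)\ge1-\beta-3\varepsilon$ for all $c\in\mathcal C$.*

*Proof* We may assume $\beta+3\varepsilon\le1$. Consider $\mathcal B^*$ for the measure $\mathrm{Disc}$ at level $\alpha_1=\alpha_0/(e\varepsilon)$. By (2) and (3), one draw of its internal randomness gives thresholds with expected sum at most $\alpha_1$.

Let $M_c$ be the probability under $P_c$, given the draw, that no threshold is passed. Theorem 3 gives $EM_c\le\beta+2\varepsilon$. By Markov's inequality,
$$\Pr(M_c>\beta+3\varepsilon)\le\frac{\beta+2\varepsilon}{\beta+3\varepsilon}\le1-\varepsilon.$$
Take $K=\lceil\ln(2N)/\varepsilon\rceil$ independent draws. The probability that some $c$ has $M_c>\beta+3\varepsilon$ in all of them is at most $N(1-\varepsilon)^K<1/2$. The probability that all their thresholds sum to more than $2K\alpha_1$ is at most $1/2$. Fix an outcome avoiding both events, and let $\delta_S$ be the largest threshold it assigns to $S$. □

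For closed itemsets on $M$ items with one effect size each, $\ln N\le\min\{M,n\}$. The factor in Theorem 4 is thus at most linear in the number of items, even when there are exponentially many patterns.

## 5 Extensions of TopKRB

The proofs of the power bounds in Theorems 2 and 3 use only that $L_c$ is the density of $P_c$ with respect to $P_0$. The proof of Theorem 1 uses only that $EL_c\le1$ for null patterns. The results therefore transfer to other models with these two properties.

### 5.1 Several Planted Patterns

In this subsection we do not condition on $n_1$. The labels are independent with probabilities $q_1,\dots,q_n$, and a baseline rate $\rho\in(0,1)$ is known. Under $P_0$ every $q_i$ equals $\rho$. A pattern is null if the average of $q_i$ over its cover is at most $\rho$.

A candidate is now a pair $c=(S,\rho')$ with $\rho<\rho'<1$. Under $P_c$ the rate is $\rho'$ on the cover of $S$ and $\rho$ elsewhere, so
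$$L_c=\Big(\frac{\rho'}{\rho}\Big)^{a_S}\Big(\frac{1-\rho'}{1-\rho}\Big)^{x_S-a_S}.$$
Say that a label model *contains* $c$ if $q_i\ge\rho$ everywhere and $q_i\ge\rho'$ on the cover of $S$. A model may contain any number of overlapping candidates, along with other nonnegative effects.

**Corollary 2** *In this setting $\mathcal B^*$ has strong FWER at most $\alpha$. The lower bounds of Theorem 3 on $\mathrm{Disc}_c$, for any $k$, and on $\mathrm{Loc}^{2r}_c$, for $k=\infty$, remain valid when $\mathcal B^*$ is run on labels from any model containing $c$.*

*Proof* For a null pattern $S$, with $i$ ranging over its cover,
$$EL_c=\prod_i\Big(1+\frac{(\rho'-\rho)(q_i-\rho)}{\rho(1-\rho)}\Big)\le\exp\Big(\frac{\rho'-\rho}{\rho(1-\rho)}\sum_i(q_i-\rho)\Big)\le1.$$
This gives the FWER bound. Labels from a model containing $c$ can be coupled to be coordinatewise at least as large as labels from $P_c$. Every $L_b$ is nondecreasing in the labels, so the set $\{b:T_b\le\alpha\}$ can only grow. Both success events are monotone in this set. □

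### 5.2 Gaussian Statistics with Unknown Correlation

Let $z\sim\mathcal N(\mu,\Sigma)$ have one coordinate per pattern, where $\Sigma$ is any correlation matrix. A pattern $S$ is null if $\mu_S\le0$, and $P_0$ has $\mu=0$. Planting $c=(S,\gamma)$ sets $\mu$ to $\gamma$ times column $S$ of $\Sigma$. This is the law of standardized scores for a Gaussian response of known variance with one causal feature.

Here $L_c=\exp(\gamma z_S-\gamma^2/2)$, which has mean $e^{\gamma\mu_S}\le1$ when $S$ is null. So Theorems 1 and 2 hold, although TopKRB does not use $\Sigma$. In this model we can also compare procedures at the same level.

**Theorem 6** *In the Gaussian model, let $\ell=\ln(1/\alpha)\ge1$ and let $\mathcal B$ be TopKRB with inputs $\pi,\alpha,k$. For every $\Sigma$ and every procedure $\mathcal A$ with weak FWER at most $\alpha$, even one that knows $\Sigma$,*
$$\mathrm{Disc}_\pi(\mathcal B)\ge\mathrm{Disc}_\pi(\mathcal A)-\frac{3+\frac12\ln\ell}{\sqrt\ell}.$$

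*Proof* We use the following consequence of Ehrhard's inequality, due to Gozlan et al. (2019). If $f$ is a convex function of a standard Gaussian vector and $Ee^f=1$, then $\Pr(f>s)\le1-\Phi(\sqrt{2s})$ for $s>0$, where $\Phi$ is the standard normal distribution function. Since $\ln L$ is convex, the usual Gaussian tail bound gives
$$P_0(\ln L>s)\le\frac{e^{-s}}{2\sqrt{\pi s}},\tag{7}$$
where $\pi$ under a square root is the numerical constant.

Let $\varphi(z)$ be the probability that $\mathcal A$ reports something given $z$. Since $(1-\varphi)(1-e^{-\alpha L})\ge0$,
$$\mathrm{Disc}_\pi(\mathcal A)-\mathrm{Disc}_\pi(\mathcal B)=E_0\big[L(\varphi-1+e^{-\alpha L})\big]\le E_0\big[L\varphi e^{-\alpha L}\big].\tag{8}$$
Put $u=e^\ell/\sqrt\ell$, so that $\ln u\ge0.8\ell$. The event $L\le u$ contributes at most $u\alpha=\ell^{-1/2}$ to the right side. For $j\ge0$, by (7), the event $ue^j<L\le ue^{j+1}$ contributes at most
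$$\frac{e}{2\sqrt{0.8\pi\ell}}\exp\big(-e^j/\sqrt\ell\big)\le\ell^{-1/2}\exp\big(-e^j/\sqrt\ell\big).$$
At most $1+\frac12\ln\ell$ indices satisfy $e^j\le\sqrt\ell$, and each of their exponential factors is at most 1. The other exponential factors sum to at most $\sum_{i\ge0}\exp(-e^i)<1$. Adding the contributions proves the claim. □

## 6 Implementation Details

Algorithm 1 can be attached to any pattern enumerator. For each candidate it needs only $\pi_c$, $x_S$ and $a_S$. The denominator in (1) depends only on $x_S$ and $\gamma_c$ and can be tabulated. A heap holds the $k$ best scores.

Enumeration can be avoided when a sampler for $\pi$ is available, as in direct pattern sampling (Boley et al., 2011). Generate a rate-one Poisson process on $[0,J]$ and mark its points with independent draws from $\pi$. In the untruncated process the first arrival times of the candidates are independent exponentials of rates $\pi_c$, so they can serve as $\xi_c/\pi_c$. Let $\mathcal B_J$ be TopKRB restricted to the candidates that arrive by time $J$.

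**Lemma 3** *In the model of Section 2, $\mathcal B_J$ evaluates at most $J$ candidates in expectation and has strong FWER at most $\alpha$. It satisfies (4) with the additional loss $\sum_c\pi_cP_c(p_{S_c}<\alpha/J)$.*

*Proof* The first two claims follow from the construction and the proof of Theorem 1. Let
$$L'=\sum_c\pi_cL_c\mathbf 1[\alpha L_c\le J].$$
A candidate with $\alpha L_c\le J$ and $T_c\le\alpha$ arrives by time $J$. So, given $y$, the output is empty with probability at most $e^{-\alpha L'}$. As in (8), the loss against $\mathcal A$ is at most
$$E_0\big[L\varphi e^{-\alpha L'}\big]\le E_0[L-L']+\frac{\alpha_0}{e\alpha}=\sum_c\pi_cP_c(\alpha L_c>J)+\frac{\alpha_0}{e\alpha}.$$
Markov's inequality under $P_0$ gives $p_{S_c}(y)\le1/L_c(y)$. Hence $\alpha L_c>J$ implies $p_{S_c}<\alpha/J$. □

Thus, if the planted patterns typically have p-values no smaller than $\delta$, about $\alpha/\delta$ samples suffice, however many patterns are testable.

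## 7 Comparison with Permutation Testing

Unequal thresholds are known to help when patterns differ, for instance in length. We now show that random thresholds can beat WY even when all patterns are alike.

For an integer $D$, put $m=\lfloor D^{3/4}/\ln D\rfloor$. The items are the pairs $(i,s)$ with $1\le i\le D$ and $s\in\{1,2\}$. There are $n=2m+2D$ transactions:

- a group $A$ of $m$ transactions containing all the items;
- a group $A'$ of $m$ transactions containing none of them;
- for each $(i,s)$, a transaction $t_{i,s}$ containing all items except $(i,3-s)$.

The language consists of the $2^D$ itemsets $\{(1,s_1),\dots,(D,s_D)\}$. Such an itemset is closed. Its cover is $A\cup\{t_{1,s_1},\dots,t_{D,s_D}\}$, of size $n/2$. Set $n_1=n/2$, and let $\mathcal C$ contain all these patterns with a common log odds ratio $\gamma$.

**Theorem 5** *Let $D\to\infty$ with $D^{-3/8}\ln^2D\le\gamma\le D^{-1/4}/\ln D$. The following hold uniformly in $c\in\mathcal C$.*

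*(a) For one-sided and for two-sided Fisher p-values, with the minimum taken over this language,*
$$\sup_\delta\Big|P_c\big(\min_Sp_S\le\delta\big)-P_0\big(\min_Sp_S\le\delta\big)\Big|\to0.$$
*Hence, for every $k$ and every number of permutations, the probability that TopKWY on this language reports anything exceeds its probability under $P_0$ by $o(1)$.*

*(b) TopKRB with uniform $\pi$, any $k$ and $\alpha=1/n$ reports a nonempty set of non-null patterns with probability tending to $1$.*

*Proof* Let $V$ be the number of ones in $A$ minus the number in $A'$. Let $W$ be the number of indices $i$ for which $t_{i,1}$ and $t_{i,2}$ have different labels. For the pattern given by $s_1,\dots,s_D$,
$$2a_S-n_1=V+\sum_{i=1}^D\big(y(t_{i,s_i})-y(t_{i,3-s_i})\big).\tag{9}$$
Over the language, the maximum of (9) is $W+V$ and its maximum absolute value is $W+|V|$. All patterns have the same null law, which is unimodal and symmetric about $n_1/2$. So the smallest one-sided p-value is a fixed decreasing function of $W+V$, and the smallest two-sided p-value is such a function of $W+|V|$.

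We study $V$ and $W$ under $P_c$ for $0\le\gamma\le D^{-1/4}/\ln D$. The case $\gamma=0$ is $P_0$.

*The variable $V$.* Give the transactions independent labels, with rate $q=e^{\gamma/2}/(1+e^{\gamma/2})$ on the planted cover and $1-q$ outside it. Conditioning on the total being $n/2$ gives $P_c$. The total has a log-concave law symmetric about $n/2$, so this event has probability at least $1/(n+1)$. Before conditioning, $V$ has mean $m\tanh(\gamma/4)$. Hoeffding's inequality gives
$$P_c\big(|V-m\tanh(\gamma/4)|\ge u\big)\le2(n+1)e^{-u^2/m}.\tag{10}$$
Take $u=\sqrt m\ln n$. Since $m\gamma+\sqrt m\ln n=o(\sqrt D)$, we get $V/\sqrt D\to0$ in probability.

*The variable $W$.* Condition on the labels in $A\cup A'$. This fixes the number $b$ of ones among the other $2D$ transactions, and $|b-D|\le m$. By (9), summing over the two orientations of each discordant pair gives the conditional mass function
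$$f(w)\ \propto\ \frac{(2\cosh(\gamma/2))^w}{w!\,\big(\frac{b-w}{2}\big)!\,\big(\frac{2D-b-w}{2}\big)!}$$
for $0\le w\le\min\{b,2D-b\}$ and $w\equiv b\pmod 2$. Therefore
$$\frac{f(w+2)}{f(w)}=\cosh^2(\gamma/2)\,\frac{(D-w)^2-(b-D)^2}{(w+1)(w+2)}.\tag{11}$$

Write $w=(D+z\sqrt D)/2$. Both $\gamma^2$ and $m^2/D^2$ are $o(D^{-1/2})$. For bounded $z$, the logarithm of (11) is thus $-4z/\sqrt D+o(D^{-1/2})$, uniformly in $b$ and $\gamma$. A step of 2 in $w$ is a step of $4/\sqrt D$ in $z$. Let $w_0$ be a support point nearest $D/2$. Summing the logarithms shows that $f(w)/f(w_0)=e^{-z^2/2}(1+o(1))$ uniformly for bounded $z$.

The ratio (11) decreases in $w$. Its values at $z=\pm2$ therefore bound $f(w)/f(w_0)$ by a constant times $e^{-|z|}$ for all $z$, once $D$ is large. It follows that $(2W-D)/\sqrt D$ converges in law to a standard normal variable.

*Proof of (a).* After the same centering and scaling, $W+V$ and $W+|V|$ converge to the standard normal law under both $P_0$ and $P_c$. The limit is continuous, so the distribution functions converge uniformly. This proves the displayed claim. TopKWY reports something exactly when $\min_Sp_S$ is at most its WY threshold, and that threshold is independent of $y$ given $n_1$.

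*Proof of (b).* Consider the test that rejects when $V\ge\frac12m\tanh(\gamma/4)$. We have $m\gamma^2\ge(1-o(1))\ln^3D$. By (10), its level $\alpha_0$ and its miss probability are both at most $2(n+1)\exp(-\Omega(\ln^3D))=o(1/n)$. So (4) gives $\mathrm{Disc}_\pi(\mathcal B)\to1$.

Swapping $t_{i,1}$ with $t_{i,2}$ for suitable indices $i$ maps any candidate to any other and preserves the uniform $\pi$. Hence $\mathrm{Disc}_c(\mathcal B)$ is the same for all $c$. By Theorem 1, a null pattern is reported with probability at most $1/n$. □

Part (a) applies to every common threshold, including the oracle threshold calibrated under the global null. Part (b) says that the reported patterns are truly enriched, not that they are close to the planted one.

## 8 Conclusion

Against a planted pattern, a union bound with random thresholds is near-optimal among all procedures, on every dataset and for every finite language. It gives strong FWER control at the signal strength needed for detection alone. The power lost by the ordinary Bonferroni correction in this setting comes from giving every pattern the same threshold. WY shares that restriction, and Theorem 5 shows that it can be costly.

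Three questions remain. The first is whether the minimax weights can be computed in time nearly linear in $N$. The second is whether the logarithmic factor in Theorem 4 is necessary. The third is to identify the optimal procedure when the baseline is unknown and several patterns act together, possibly in opposite directions.

## References

Addario-Berry, L., Broutin, N., Devroye, L., and Lugosi, G. (2010). On combinatorial testing problems. *Ann. Statist.*, 38:3063–3092.

Arias-Castro, E., Candès, E. J., and Durand, A. (2011). Detection of an anomalous cluster in a network. *Ann. Statist.*, 39:278–304.

Boley, M., Lucchese, C., Paurat, D., and Gärtner, T. (2011). Direct local pattern sampling by efficient two-step random procedures. In *KDD*.

Broder, A. Z. (1997). On the resemblance and containment of documents. In *Compression and Complexity of Sequences*.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

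Choi, I., Patil, P., and Rinaldo, A. (2026). On statistical-computational gaps in graph combinatorial testing problems. arXiv:2610.41995.

Efraimidis, P. S. and Spirakis, P. G. (2006). Weighted random sampling with a reservoir. *Inform. Process. Lett.*, 97:181–185.

Freund, Y. and Schapire, R. E. (1999). Adaptive game playing using multiplicative weights. *Games Econom. Behav.*, 29:79–103.

Gozlan, N., Madiman, M., Roberto, C., and Samson, P.-M. (2019). Deviation inequalities for convex functions motivated by the Talagrand conjecture. *J. Math. Sci.*, 238.

Hämäläinen, W. and Webb, G. I. (2019). A tutorial on statistically sound pattern discovery. *Data Min. Knowl. Discov.*, 33:325–377.

Hartog, W. and Lei, L. (2025). Family-wise error rate control with e-values. arXiv:2501.09015.

Lehmann, E. L., Romano, J. P., and Shaffer, J. P. (2005). On optimality of stepdown and stepup multiple test procedures. *Ann. Statist.*, 33:1084–1108.

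Li, C. T. and Anantharam, V. (2021). A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Inform. Theory*, 67.

Li, C. T. and El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inform. Theory*, 64.

Llinares-López, F., Sugiyama, M., Papaxanthos, L., and Borgwardt, K. (2015). Fast and memory-efficient significant pattern mining via permutation testing. In *KDD*.

Meinshausen, N., Maathuis, M. H., and Bühlmann, P. (2011). Asymptotic optimality of the Westfall–Young permutation procedure for multiple testing under dependence. *Ann. Statist.*, 39:3369–3391.

Pellegrina, L. and Vandin, F. (2020). Efficient mining of the most significant patterns with permutation testing. *Data Min. Knowl. Discov.*, 34.

Pellegrina, L. and Vandin, F. (2024). Efficient discovery of significant patterns with few-shot resampling. *Proc. VLDB Endow.*, 17(10).

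Ramdas, A. and Manole, T. (2023). Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv preprint.

Roeder, K. and Wasserman, L. (2009). Genome-wide significance levels and weighted hypothesis testing. *Statist. Sci.*, 24:398–413.

Rosset, S., Heller, R., Painsky, A., and Aharoni, E. (2022). Optimal and maximin procedures for multiple testing problems. *J. R. Stat. Soc. B*, 84.

Spjøtvoll, E. (1972). On the optimality of some multiple comparison procedures. *Ann. Math. Statist.*, 43:398–411.

Tarone, R. (1990). A modified Bonferroni method for discrete data. *Biometrics*, 46:515–522.

Terada, A., Okada-Hatakeyama, M., Tsuda, K., and Sese, J. (2013). Statistical significance of combinatorial regulations. *PNAS*, 110:12996–13001.

Walther, G. and Perry, A. (2022). Calibrating the scan statistic: finite sample performance versus asymptotics. *J. R. Stat. Soc. B*, 84.

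Webb, G. I. (2008). Layered critical values: a powerful direct-adjustment approach to discovering significant patterns. *Mach. Learn.*, 71:307–323.

Westfall, P. H. and Young, S. S. (1993). *Resampling-Based Multiple Testing*. Wiley.

Whitt, W. (1985). Uniform conditional variability ordering of probability distributions. *J. Appl. Probab.*, 22:619–633.

Xu, Z. and Ramdas, A. (2023). More powerful multiple testing under dependence via randomization. arXiv preprint.
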